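# Reverse-Engineering Model Editing without a Candidate Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. (2026) proved that a MEMIT weight update reveals the span of the edited key vectors. To identify the edits from this span, their theorem needs a candidate pool that contains every edited subject and satisfies an angular separation condition. We remove both requirements for layers with Gaussian input weights. Consider a GELU, SiLU, GEGLU or SwiGLU layer with input dimension $d$ and $m\ge 3d$ neurons, and a well-conditioned batch of at most $m^{2/3}/\log^3 m$ edits. We give a polynomial-time algorithm that recovers, to any accuracy, the hidden state, key and residual of each individual edit. When $m/d$ exceeds a larger constant, the attack also undoes the subspace camouflage defense, again without a pool.

## 1 Introduction

Locate-then-edit methods such as ROME and MEMIT (Meng et al., 2022; 2023) change $N$ facts by adding a rank-$N$ matrix to a feed-forward layer. Sun et al. (2026) showed that this matrix leaks the *key space*, the span of the $N$ edited key vectors. Their KSTER attack ranks candidate subjects by their angle to that space. Their main guarantee (Theorem G.13) says that the ranking is correct if the pool contains all edited subjects and these make a smaller angle with the key space than all other candidates.

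Such an attack can only confirm guesses. It does not produce the individual keys or the residuals written to them, and its authors list the dependence on a pool as their first limitation. Their analysis of the subspace camouflage defense likewise treats the residuals as out of reach. This raises a question: *can the individual edits be computed from the update alone?*

We show that they can. A key is the image of a $d$-dimensional hidden state under a known nonlinear map, and this nonlinearity singles out one basis of the key space. The difficulty is the width. A transformer layer has only $m=O(d)$ neurons, while a batch has about $Nd$ unknown coordinates. We therefore separate the keys first, in $N$ dimensions, and then invert them one at a time.

The paper makes three contributions.

- **Recovery without a pool.** For Gaussian input weights, we recover all edited states, keys and residuals in polynomial time (Theorem 4.1).
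- **An explicit width.** The condition $m\ge3d$ suffices for plain and gated layers, even though $N$ grows polynomially. The three architectures studied by Sun et al. have $m/d$ equal to $4$, $3.5$ and about $5.3$.
- **An attack on the defense.** For every fixed camouflage strength, a constant ratio $m/d$ suffices to separate the true keys from the decoys (Theorem 5.1).

The guarantees are asymptotic and use a random model of the weights. Appendix A states their limits.

## 2 Related Work

Patil et al. (2024), Youssef et al. (2025) and Baser et al. (2026) recover pre-edit answers or behavior experimentally. Paladini et al. (2026) search for edited subjects without a pool, using a gradient-based heuristic. The closest recovery guarantee for model editing is that of Sun et al. (2026).

Related inverse problems arise in data reconstruction. Iurada et al. (2026) show that the span of $N$ random feature vectors identifies the inputs when $m\gg dN$; see also Tansley et al. (2026). Wang et al. (2023) invert gradients of wide networks by tensor decomposition. If neurons are viewed as samples, our problem becomes that of learning a two-layer network. Zhong et al. (2017) do this with $d\cdot\mathrm{poly}(N,\log d)$ samples, and Bakshi et al. (2019) treat multi-output ReLU networks with polynomially many samples. To our knowledge, no earlier guarantee recovers a growing batch from the span of its features at a fixed ratio $m/d$.

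We build on several known ideas. Reducing the dimension before forming a tensor is due to Zhong et al. (2017). Squaring and reshaping a tensor follows Hopkins et al. (2016). Random contraction under spectral constraints follows Ma et al. (2016) and Schramm and Steurer (2017). We invert single keys by a form of generalized approximate message passing (Rangan, 2011). Our final step is the $\ell_1$ Gauss–Newton method (Burke and Ferris, 1995; Duchi and Ruan, 2019), analyzed with the small-ball method (Koltchinskii and Mendelson, 2015).

## 3 Preliminaries

### 3.1 Model Editing and Key Vectors

The shallowest edited layer has $m$ neurons. Its input is a normalized hidden state, a unit vector $h\in\mathbb R^d$. Neuron $j$ has input weights $w_j\in\mathbb R^{q\times d}$, and $U\in\mathbb R^{qm\times d}$ stacks these blocks. The key of $h$ is
$$k(h)=\big(\psi(w_jh)\big)_{j\le m}.$$
A *plain* layer has $q=1$ and $\psi=\sigma$. A *gated* layer has $q=2$ and $\psi(s,t)=\sigma(s)t$.

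Let $H=[h_1,\dots,h_N]$ hold the states at the last tokens of the edited subjects, and let $K=[k(h_1),\dots,k(h_N)]$. Given a residual matrix $R$ and a covariance $\mathbf C$, MEMIT adds
$$\Delta W=RK^\top(\mathbf C+KK^\top)^{-1}$$
to the output weights. Theorem G.12 of Sun et al. states that if $\mathbf C\succ0$ and $K,R$ have full column rank, then
$$\mathcal V:=\mathrm{RowSpace}(\Delta W\mathbf C)=\mathrm{ColSpace}(K).$$
Once the states are known, so is $K$, and then
$$R=\Delta W(\mathbf C+KK^\top)K(K^\top K)^{-1}.\tag{1}$$
ROME has $N=1$, the same $\mathcal V$, and $R=\Delta WK$. In both cases it suffices to recover $H$ from $\mathcal V$.

### 3.2 Threat Model

The attacker knows the weights before and after the edit, the editing algorithm with its hyperparameters, and $\mathbf C$. This is the white-box setting of Sun et al. with the candidate pools removed.

**Assumption 3.1 (Activation).** We have $\sigma(t)=t/2+\chi(t)$, where $\chi$ is even, real-analytic and not identically zero, and $\chi''$ is bounded. For $t\ge0$, we have $0\le\chi(t)\le t/2$ and $0\le\chi'(t)\le0.63$.

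GELU qualifies, since its $\chi'$ peaks at $t=\sqrt2$ with value $0.6289\ldots$. SiLU qualifies, since its peak value is $u/2=0.5998\ldots$, where $u\tanh u=1$. The class is closed under $\sigma(t)\mapsto\sigma(st)/s$, so the unit variance below loses no generality.

**Assumption 3.2 (Weights).** The entries of $U$ are independent $\mathcal N(0,1)$ variables, independent of the states.

**Assumption 3.3 (Batch).** The singular values of $H$ lie in $[1/\kappa,\kappa]$ for a fixed, known $\kappa$, and $N\le m^{2/3}/\log^3m$. The matrix $R$ has full column rank and $\mathbf C\succ0$. Both $R$ and $\mathbf C$ may depend arbitrarily on $U$ and $H$.

We work in real arithmetic and count singular value decompositions, linear programs and semidefinite programs as polynomial-time operations. "With high probability" means with probability $1-o(1)$ as $m\to\infty$, uniformly over admissible $d$, $N$ and states. The norm $\|\cdot\|$ is Euclidean or spectral.

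## 4 The Unmixing Attack

### 4.1 Low-Order Moments of a Key

Let $e=1$ for plain layers and $e=(1,1)/\sqrt2$ for gated layers. For a Gaussian block $w$, the vector $a=w^\top e$ is standard Gaussian in $\mathbb R^d$. For unit $h$, Gaussian integration by parts gives
$$\mathbb E\,\psi(wh)=\lambda_0,\qquad \mathbb E[\psi(wh)a]=\lambda_1h,\qquad \mathbb E[\psi(wh)(aa^\top-I)]=\lambda_2hh^\top.\tag{2}$$
With $g\sim\mathcal N(0,1)$, the pair $(\lambda_1,\lambda_2)$ equals $(1/2,\ \mathbb E\,g\chi'(g))$ for plain layers and $(\mathbb E\chi(g)/\sqrt2,\ 1/2)$ for gated layers. Both entries are positive.

At $m=3d$, the empirical first moment does not locate the span of the states. It does give an $N$-dimensional subspace on which they remain well conditioned. This is enough to separate the keys.

Below, $\delta,c_0$ are small constants and $\ell,C_0,C_1$ are large constants, fixed in Appendix B.

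### 4.2 Attack Stage I: Key Separation

**Step 1: Sketching.** Let $n=\lfloor m/8\rfloor$ and $a_j=w_j^\top e$. For $j\le4n$, let $\zeta_j\in\mathbb R^N$ be row $j$ of $K$ minus row $j+4n$. Split these $4n$ pairs of neurons into groups $I_1,\dots,I_4$ of size $n$. Let $Q$ be an orthonormal basis of the column space of
$$\hat S=\frac1{\lambda_1n}\sum_{j\in I_1}a_j\zeta_j^\top,$$
and put
$$\xi_j=Q^\top a_j,\qquad B=\Big(\frac1{\lambda_1n}\sum_{j\in I_2}\zeta_j\xi_j^\top\Big)^{-1},\qquad y_j=B\zeta_j,\qquad Y=KB^\top.$$
Replacing $K$ by another basis of $\mathcal V$ changes none of $\mathrm{ColSpace}(\hat S)$, $y_j$ and $Y$. The attacker can therefore compute them.

**Step 2: Random contraction.** Form
$$\hat F=\frac1{(\lambda_2n)^2}\sum_{j\in I_3}\sum_{l\in I_4}\langle y_j,y_l\rangle\;\xi_j\xi_j^\top\otimes\xi_l\xi_l^\top,$$
viewed as a linear map on $N\times N$ matrices with the Frobenius norm. For such a map $F$ and a standard Gaussian matrix $G$, define
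$$\nu(F)^2=\max\big(\|\mathbb E\,F(G)F(G)^\top\|,\ \|\mathbb E\,F(G)^\top F(G)\|\big).$$
Thus $\nu(F)$ is the larger spectral norm of two reshapings of $F$. Solve the semidefinite program
$$\tilde F\in\arg\min\{\|F-\hat F\|:\nu(F)\le C_0\}.$$
Draw $\lceil m^{1+1/\delta^2}\rceil$ independent matrices $G$. Let $\mathcal L$ list the left singular vectors of all the matrices $\tilde F(G)$.

**Step 3: Testing.** Let $\mathrm{clip}_\ell$ denote projection onto $[-\ell,\ell]$, and set
$$\hat M(p)=\frac1{\lambda_2n}\sum_{j\in I_2}\mathrm{clip}_\ell(\langle p,y_j\rangle)\,(\xi_j\xi_j^\top-I).\tag{3}$$
Consider all $p=tu$ with $u\in\mathcal L$, $t\in\delta\mathbb Z$ and $c_0\le|t|\le1$. Accept $p$ if $\|\hat M(p)-pp^\top\|\le C_1\delta$. For each accepted $p$, add a constant to the entries of $Yp$ so that their mean is $\lambda_0$. Call the result $\hat k$.

### 4.3 Attack Stage II: State Recovery

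**Step 4: Inversion.** Run the message passing iteration (7) on each $\hat k$ for a constant number of rounds. This gives an approximate state $x$.

**Step 5: Refinement.** Let $\Psi(x)=\big(k(x),\,m(\|x\|^2-1)\big)$. Let $\mathcal V_0$ be $\mathcal V$ with zeros appended in the extra coordinates. Starting from $\vartheta=x$, repeat the linear program
$$\vartheta\leftarrow\vartheta+\arg\min_{\Delta}\ \mathrm{dist}_{\ell_1}\big(\Psi(\vartheta)+D\Psi(\vartheta)\Delta,\ \mathcal V_0\big).\tag{4}$$
Finally, discard duplicates.

**Theoretical Guarantees.** The main result is proved in Appendix B.

**Theorem 4.1 (State recovery without a pool).** *Under Assumptions 3.1–3.3, let $m\ge3d$ and $0<\varepsilon<1$. With high probability, the attack returns exactly $N$ vectors which, after reordering, satisfy $\|\hat h_i-h_i\|\le\varepsilon$ for all $i$. It runs in time $m^{C}\log\log(16/\varepsilon)$, where $C$ depends only on $\psi$ and $\kappa$.*

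**Remark 4.2 (Comparison with KSTER).** By (1), the attack recovers the pairs of keys and residuals, where Sun et al. recover only $\mathrm{ColSpace}(K)$. Their pool and separation hypotheses (Assumptions G.1 and G.5) are not used. The width is within a factor $3$ of the dimension count: already for $N=1$, the state has $d-1$ degrees of freedom and $\mathcal V$ has $m-1$.

## 5 Undoing Subspace Camouflage

The defense of Sun et al. chooses decoy subjects, with states $H'=[h'_1,\dots,h'_N]$ and keys $K'$, and a strength $\alpha>0$. It releases
$$\Delta W_{\rm def}=\Delta WK(\tilde K^\top\mathbf C^{-1}K)^{-1}\tilde K^\top\mathbf C^{-1},\qquad \tilde K=K+\beta K',\qquad\beta=\alpha\frac{\|K\|}{\|K'\|}.$$
As they do, we assume that the inverse exists. Put $A=K^\top\mathbf C^{-1}K$. Then $\Delta W_{\rm def}K=\Delta WK=R(I+A)^{-1}A$ has full column rank, so the attacker now observes $\mathcal V=\mathrm{ColSpace}(\tilde K)$.

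Run Steps 1 and 2 with $\tilde K$ in place of $K$. Define $\hat M$ by (3) with $a_j$ in place of $\xi_j$, so that it is a $d\times d$ matrix. Let $\mathcal B$ be the fixed interval from Lemma B.2, which contains $\beta$.

**Step 3′: Proposing pairs.** For each $u\in\mathcal L$, let $\mathcal E$ be the span of the eigenvectors of $\hat M(u)$ whose eigenvalues have modulus at least $2\delta$. Propose all triples $(x,x',b)$ with $x,x'$ in a $\delta$-net of the unit sphere of $\mathcal E$ and $b$ in a $\delta$-net of $\mathcal B$.

**Step 4′: Testing.** Put $p=Q^\top(x+bx')$. Accept the triple if $|\langle x,x'\rangle|\le1-\kappa^{-2}/2$ and
$$\|Qp-x-bx'\|\le C_1\delta,\qquad\|\hat M(p)-xx^\top-bx'x'^\top\|\le C_1\delta.$$

**Step 5′: Refinement.** Apply (4) to each accepted triple, with
$$\Psi(x,x',b)=\big(k(x)+bk(x'),\ m(\|x\|^2-1),\ m(\|x'\|^2-1)\big).$$
Keep one triple for each unordered pair of states.

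**Theorem 5.1 (State recovery under camouflage).** *Fix $\alpha>0$. Suppose Assumptions 3.1–3.3 hold with $[H,H']$ in place of $H$. There are constants $\Lambda$ and $C$, depending only on $\psi,\kappa,\alpha$, such that the following holds with high probability when $m\ge\Lambda d$. In time $m^{C}\log\log(16/\varepsilon)$, the attack returns exactly $N$ triples. After reordering, the $i$-th is within $\varepsilon$ of $(h_i,h_i',\beta)$ or of $(h_i',h_i,1/\beta)$.*

The proof is in Appendix C.

**Remark 5.2 (Telling edits from decoys).** Suppose $\alpha\ne1$ and $\beta\ne1$. Orient the exact triples so that they share the same third entry $b$. Let $K_1,K_2$ be the key matrices of their first and second entries. Then $b\|K_2\|/\|K_1\|$ equals $\alpha$ if $K_1=K$, and $1/\alpha$ otherwise. This identifies $K$, and hence $R=\Delta W_{\rm def}KA^{-1}(I+A)$. By continuity, the same comparison works for small enough $\varepsilon$.

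**Remark 5.3 (Relation to non-recoverability).** Theorem H.4 of Sun et al. shows that almost every matrix is consistent with the camouflaged update as its key matrix. There is no contradiction, because that theorem does not require the alternative keys and decoys to be outputs of the layer.

## 6 Conclusion

For Gaussian input weights, a ROME or MEMIT update gives away each edited state, key and residual to a polynomial-time attacker with no candidates. An expansion ratio of $3$ suffices. Mixing in decoy keys at fixed strength raises the sufficient ratio only to another constant.

## Impact Statement

These results are theoretical. They suggest that one should not rely on hard-to-guess subjects, or on subspace camouflage, to keep an edit confidential when both checkpoints are released.

## Appendix A. Limitation

First, the guarantee of Sun et al. holds for arbitrary weights once its pool hypotheses are granted, so our theorem does not subsume it. We need Gaussian input weights, bounded $\kappa$, a sublinear batch, and exact knowledge of $\Delta W$ and $\mathbf C$. We follow their definition of a key as a single activation vector. Biases, keys averaged over prefixes, and AlphaEdit are not covered.

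Second, we recover hidden states. Decoding one state into text is a separate problem, for which we claim no efficient algorithm.

Third, the exponents in the running times and the constant $\Lambda$ are large and unoptimized. The results give no numerical guarantee at current model sizes.

## Appendix B. Theoretical Guarantees for State Recovery

### B.1 Preliminaries

We treat the undefended and camouflaged cases together where possible. In the camouflaged case, put
$$\bar H=[H,H'],\qquad\bar K=[K,K'],\qquad\bar B=[B,\beta B],\qquad\tilde H=H+\beta H'.$$
In the undefended case, delete all primed terms and second blocks, and set $\Lambda=3$.

We may assume $d=\lfloor m/\Lambda\rfloor$. Indeed, the attacker can first append fresh Gaussian columns to $U$, which pads the states with zeros and leaves the keys unchanged.

The constants $C,c>0$ may change from line to line. They depend only on $\psi,\kappa,\alpha$, and not on $\delta,\ell,\Lambda$. Assumption 3.1 gives
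$$|\nabla\psi(z)|\le C(1+|z|),\qquad|\nabla\psi(z+v)-\nabla\psi(z)|\le C\big((1+|z|)|v|^{1/2}+|v|\big).\tag{5}$$

We use standard facts on Gaussian concentration, singular values of Gaussian matrices, Bernstein's inequality and VC classes (Vershynin, 2018). We also use the following four results.

**(T1)** (Pisier, 1986.) For a smooth function $f$ of a standard Gaussian vector and $r\ge2$, we have $\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\|\nabla f\|_{L^r}$.

**(T2)** (Chen et al., 2012, Theorem A.1, after symmetrization and dilation.) Let $X_j$ be independent centered matrices with at most $m^2$ rows and columns. Put $v^2=\max(\|\sum\mathbb EX_jX_j^\top\|,\|\sum\mathbb EX_j^\top X_j\|)$. For $r\ge\log m$,
$$\Big\|\sum X_j\Big\|_{L^r}\le C\sqrt r\,v+Cr\,\big\|\max_j\|X_j\|\big\|_{L^r}.$$

**(T3)** (Tropp, 2015, Theorem 4.1.1.) A centered $N\times N$ matrix $Z$ with jointly Gaussian entries satisfies
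$$\mathbb E\|Z\|\le\sqrt{2\log(2N)}\,\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)^{1/2}.$$

**(T4)** (State evolution.) Let $Z$ be a standard Gaussian $qm\times d'$ matrix with $d'/m\to1/3$. Let $z,\tilde z,z_1,z_2,\dots$ be independent $\mathcal N(0,I_q)$ vectors, independent of $Z$. Let $g_t:\mathbb R^q\times\mathbb R^q\to\mathbb R^q$ be bounded, continuous and uniformly Lipschitz in the first argument, with $g_0$ independent of that argument. Define
$$g^t=(g_t(v^t_j,z_j))_j,\quad u^1=\tfrac1mZ^\top g^0,\quad v^t=Zu^t-\tfrac13g^{t-1},\quad u^{t+1}=\tfrac1mZ^\top g^t-\mathsf b_tu^t.$$
Here $\tau_{t+1}^2=\frac13\mathbb E|g_t(\tau_t\tilde z,z)|^2$ is assumed positive, and $\mathsf b_t=\mathbb E\langle\tilde z,g_t(\tau_t\tilde z,z)\rangle/\tau_t$. Then, in probability,
$$\|u^t\|\to\tau_t,\qquad\frac1m\sum_j\langle z_j,g^t_j\rangle\to\mathbb E\langle z,g_t(\tau_t\tilde z,z)\rangle.$$
This is Theorem 1 and Corollary 2 of Berthier et al. (2020), rescaled and applied conditionally on $(z_j)$ with their $e_t(u)=qu$. Their limit conditions hold by the law of large numbers.

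**Lemma B.1 (Moment bound).** *Let $(u_j,v_j,M_j)$ be $n'\in[m/9,m]$ independent copies of $(u,v,M)$. Suppose $u,v$ have dimension at most $2N$, and that their unit-direction marginals have $L^s$ norm at most $Cs$ for all $s\ge2$. Let $M$ be a matrix of size at most $N$. For $\log m\le r\le2\log m$,*
$$\Big\|\frac1{n'}\sum_ju_jv_j^\top\otimes M_j-\mathbb E[uv^\top\otimes M]\Big\|_{L^r}\le C\sqrt{Nr/m}\,\|M\|_{L^{2r}}.$$

*Proof.* Let $X=uv^\top\otimes M$. Then $\mathbb EXX^\top\preceq\mathbb E[\|v\|^2\|M\|^2uu^\top]\otimes I$, which has norm at most $CN\|M\|_{L^4}^2$ by Hölder's inequality. The same bound holds for $\mathbb EX^\top X$. Also $\|X\|_{L^r}\le CNr^2\|M\|_{L^{2r}}$, and a maximum over $n'$ copies costs a factor $n'^{1/r}\le3$. Apply (T2) and use $Nr^5\le m$. ∎

By Markov's inequality, an $L^{\log m}$ bound holds up to a constant factor with probability $1-m^{-D}$, for any fixed $D$.

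**Lemma B.2 (Basic bounds).** *A row $\bar z$ of $\bar K$ satisfies $\|\langle\bar z-\mathbb E\bar z,\gamma\rangle\|_{L^s}\le Cs\|\gamma\|$ for $s\ge2$. With high probability:*

1. *$\|U\|\le C\sqrt m$ and $\|\bar K-\lambda_0\mathbf 1\mathbf 1^\top\|\le C\sqrt m$.*
2. *For every column $h$ of $\bar H$, the entries of $k(h)$ have mean $\lambda_0+o(1)$, $\|k(h)\|\ge c\sqrt m$, and $\sum_j(1+|w_jh|)^4\le Cm$.*
3. *In the camouflaged case, $\beta$ lies in a fixed interval $\mathcal B=[1/C,C]$.*

*Proof.* The gradient of $\langle\bar z,\gamma\rangle$ in $w$ is $\sum_l\gamma_l\nabla\psi(w\bar h_l)\bar h_l^\top$. Its Frobenius norm is at most $\kappa(\sum_l\gamma_l^2|\nabla\psi(w\bar h_l)|^2)^{1/2}$, which has $L^s$ norm at most $C\sqrt s\|\gamma\|$. Now (T1) gives the first claim.

The bound on $U$ is standard. The bound on $\bar K$ follows from Lemma B.1 with $u=v=\bar z-\mathbb E\bar z$ and $M=1$. Item 2 follows from Chebyshev's inequality and a union bound, since $N=o(m)$. Finally, $\|K\|$ and $\|K'\|$ are at least $c\sqrt m$ and differ by at most $C\sqrt m$, which gives item 3. ∎

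### B.2 Key Separation

Write $p_i=Q^\top h_i$, $p_i'=Q^\top h_i'$, $\bar P=Q^\top\bar H$ and $\tilde P=Q^\top\tilde H$. Let $b_i$ be the columns of $B$. Put $\Sigma_i=p_ip_i^\top+\beta p_i'p_i'^\top$ and $\Gamma=\bar B^\top\bar B$. With $\circ$ the entrywise product, define
$$F=\sum_{i,l}\langle b_i,b_l\rangle\,\Sigma_i\otimes\Sigma_l,\qquad\text{so that}\quad F(G)=\bar P\big(\Gamma\circ(\bar P^\top G\bar P)\big)\bar P^\top.\tag{6}$$

**Lemma B.3 (Accuracy of the sketch).** *With high probability:*

1. *The singular values of $\tilde P$ and $B$ lie in $[c,C]$, and $\|\tilde P^\top B-I\|=o(1)$. Also $\|(I-QQ^\top)\tilde H\|\le C/\sqrt\Lambda$.*
2. *$\|\hat F-F\|=o(1)$, $\|F\|\le C$, and $\nu(F)\le C_0$ for a constant $C_0$.*

*Proof.* First let $\beta$ be deterministic.

*Item 1.* Let $\Pi$ project onto the column space of $\bar H$. By (2) and Lemma B.1, $\|\Pi\hat S-\tilde H\|=o(1)$. Given $U\bar H$, the matrix $(I-\Pi)\hat S$ has, in an orthonormal basis of the range of $I-\Pi$, independent centered Gaussian rows. Their covariance is $(\lambda_1n)^{-2}\sum_{I_1}\zeta_j\zeta_j^\top\preceq(C/m)I$. Hence $\|\hat S-\tilde H\|\le C/\sqrt\Lambda$. This gives $\|\hat S\|\le C$ and the last claim of item 1.

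Next,
$$\tilde P^\top(Q^\top\hat S)=\tilde H^\top\hat S=\tilde H^\top\tilde H+o(1).$$
So $\hat S$ has rank $N$ and $\sigma_{\min}(\tilde P)\ge c$. Conditionally on $I_1$, (2) and Lemma B.1 give $\|B^{-1}-\tilde P^\top\|=o(1)$. This proves item 1.

*Concentration of $\hat F$.* Condition on $I_1,I_2$ and let $r=\log m$. Put
$$\hat T(p)=\frac1{\lambda_2n}\sum_{l\in I_4}\langle p,y_l\rangle\xi_l\xi_l^\top.$$
Since $y_l$ is centered, (2) shows that its mean is $T(p)=\sum_i\langle b_i,p\rangle\Sigma_i$. Lemma B.1 with $M=\langle p,y\rangle$ gives
$$\|\hat T(p)-T(p)\|_{L^{2r}}\le Cr\sqrt{Nr/m}\,\|p\|.$$
Let $y$ be an independent copy of $y_l$. We have $\|T(y)\|\le C\max_i|\langle b_i,y\rangle|$, so $\|T(y)\|_{L^{2r}}\le Cr$. Also $\|y\|_{L^{2r}}\le Cr\sqrt N$. Therefore
$$\|\hat T(y)\|_{L^{2r}}\le C\big(r+Nr^{5/2}/\sqrt m\big).$$

Now $\hat F=(\lambda_2n)^{-1}\sum_{j\in I_3}\xi_j\xi_j^\top\otimes\hat T(y_j)$. Its mean given $I_4$ is
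$$F_1=(\lambda_2n)^{-1}\sum_{l\in I_4}T(y_l)\otimes\xi_l\xi_l^\top,$$
and $\mathbb EF_1=F$. Apply Lemma B.1 to $\hat F-F_1$ conditionally on $I_4$, and then to $F_1-F$. This gives
$$\|\hat F-F\|_{L^r}\le C\big(r^{3/2}\sqrt{N/m}+N^{3/2}r^3/m\big)=o(1).$$

*Bounds on $F$.* The entries of $\Gamma$ are bounded, so (6) gives $\|F\|\le C$. The map $F$ is self-adjoint. For a unit vector $u$ and the standard basis $(e_s)$,
$$\mathbb E\|F(G)^\top u\|^2=\sum_s\|F(ue_s^\top)\|_F^2\le C\sum_i\langle\bar p_i,u\rangle^2\sum_l\Gamma_{il}^2\le C.$$
The transposed bound is identical.

*Random $\beta$.* For each fixed $\beta\in\mathcal B$, the estimates above hold with probability $1-m^{-D}$, for any fixed $D$. They therefore hold simultaneously on a grid of any inverse-polynomial spacing. They do not depend on the choice of the basis $Q$, so take $Q=\hat S(\hat S^\top\hat S)^{-1/2}$. With high probability all weights are at most $m$ in modulus. At grid points, $\hat S$ and $B^{-1}$ have singular values at least $c$. All the matrices above are then $m^{O(1)}$-Lipschitz in $\beta$ within distance $m^{-O(1)}$ of a grid point, with exponents independent of the grid. A fine enough grid gives the estimates for every $\beta\in\mathcal B$. ∎

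**Lemma B.4 (Accuracy of the test statistic).** *Let $M(p)=\bar P\,\mathrm{diag}(\bar B^\top p)\bar P^\top$ in the undefended case, and $M(p)=\bar H\,\mathrm{diag}(\bar B^\top p)\bar H^\top$ in the camouflaged case. Fix $\delta>0$ and a radius $C_2$. Take $\ell$ large, and in the camouflaged case then take $\Lambda$ large. With high probability, $\|\hat M(p)-M(p)\|\le\delta$ for all $\|p\|\le C_2$.*

*Proof.* We have $\langle p,y_j\rangle=\langle\gamma,\bar\zeta_j\rangle$, where $\gamma=\bar B^\top p$ and $\bar\zeta_j$ is the corresponding difference of rows of $\bar K$. It suffices to prove the bound uniformly over $\gamma$ in a ball of constant radius. This removes the dependence on $B$ and $\beta$. In the undefended case, condition on $I_1$.

Without clipping, the mean of $\hat M$ is $M$ by (2). Since $|t-\mathrm{clip}_\ell(t)|\le t^2/\ell$, clipping changes the mean by at most $C/\ell$. Take this to be at most $\delta/2$.

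For fixed $\gamma$ and a unit vector $\theta$, Bernstein's inequality shows that $\theta^\top\hat M\theta$ deviates from its mean by $\delta/8$ with probability at most $2\exp(-cm\delta^2/\ell^2)$. Take a $1/4$-net in $\theta$ and an $m^{-2}$-net in $\gamma$. The latter suffices because, with high probability, $\hat M$ is $Cm$-Lipschitz in $\gamma$. The union bound costs $e^{CN\log m}=e^{o(m)}$, with a further factor $9^{m/\Lambda}$ in the camouflaged case. ∎

**Lemma B.5 (Random contraction).** *Let $G_i=b_ib_i^\top/\|b_i\|^2$. With high probability, for every $i$ there are a draw $G$ in Step 2 and a scalar $g>0$ with $\|\tilde F(G)/g-F(G_i)\|\le C\delta$.*

*Proof.* The map $F$ is feasible in Step 2, so $\|\tilde F-F\|\le2\|\hat F-F\|=o(1)$. Write $G=gG_i+G'$, where $g=\langle G,G_i\rangle$ is independent of $G'$. The variance parameter of $\tilde F(G')$ is at most $\nu(\tilde F)\le C_0$. By (T3), $\|\tilde F(G')\|\le C\sqrt{\log m}$ with probability at least $1/2$. Independently, $g\ge\sqrt{\log m}/\delta$ with probability at least $m^{-1/\delta^2}$. These two events imply the claim. The probability that some $i$ has no such draw is at most $Ne^{-m/2}$. ∎

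**Lemma B.6 (Key separation without defense).** *For suitable $c_0,C_1$ and small $\delta$, the following holds with high probability. Every $\hat k$ produced in Step 3 is within $C\delta m$ in $\ell_1$ of some $k(h_i)$, and every $i$ occurs.*

*Proof.* Write $P=\bar P=\tilde P$. Since $P^\top b_i=e_i+o(1)$, (6) gives $F(G_i)=p_ip_i^\top+o(1)$. By Lemma B.5, the list $\mathcal L$ contains a vector within $C\delta$ of $\pm p_i/\|p_i\|$. Since $c\le\|p_i\|\le1$, Step 3 considers some $p$ within $C\delta$ of $p_i$. For this $p$ we have $B^\top p=e_i+O(\delta)$, so Lemma B.4 shows that it is accepted.

Conversely, let $p$ be accepted and put $\gamma=B^\top p$. Then $p=P\gamma+o(1)$, so
$$\|\gamma\|\ge c,\qquad\|\mathrm{diag}(\gamma)-\gamma\gamma^\top\|\le C\delta.$$
Hence some $i$ has $|\gamma_i|\ge\|\gamma\|^2-C\delta\ge c$. Column $i$ of the last matrix is $\gamma_i(e_i-\gamma)$, so $\|\gamma-e_i\|\le C\delta$. Finally $Yp=K\gamma$, and Lemma B.2 gives $\|\hat k-k(h_i)\|_2\le C\delta\sqrt m$. ∎

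### B.3 Inversion of a Single Key

In this subsection $d=\lfloor m/3\rfloor$. Let $f_t:\mathbb R^q\times\mathbb R\to\mathbb R^q$ be bounded Lipschitz functions, with $f_0$ independent of its first argument. Step 4 is the iteration
$$f^t=(f_t(\omega_j^t,\hat k_j))_j,\quad x^1=\tfrac1mU^\top f^0,\quad\omega^t=Ux^t-\tfrac13f^{t-1},\quad x^{t+1}=\tfrac1mU^\top f^t-\mathsf b_tx^t.\tag{7}$$
With $f_t$ evaluated at $(\mu_tz+\tau_t\tilde z,\psi(z))$, its constants are
$$\mathsf b_t=\frac{\mathbb E\langle\tilde z,f_t\rangle}{\tau_t},\qquad\mu_{t+1}=\mathbb E\langle z,f_t\rangle-\mathsf b_t\mu_t,\qquad\tau_{t+1}^2=\tfrac13\mathbb E|f_t|^2,\tag{8}$$
where $\mathsf b_0=0$. The output is $x^T/\mu_T$.

**Lemma B.7 (Inversion at ratio three).** *For each $\delta_0>0$ there are $T$, $f_0,\dots,f_{T-1}$ and $\delta_1>0$ with the following property. For large $m$ and each fixed unit $h$, with probability at least $1-e^{-\delta_1^2m/2}$, every $\hat k$ with $\|\hat k-k(h)\|_1\le\delta_1m$ gives $\|x^T/\mu_T-h\|\le\delta_0$.*

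*Proof.* **The signal-to-noise ratio grows geometrically.** Take $f_0(y)=e\cdot\mathrm{clip}_L(y)$. As $L\to\infty$ we have $\mu_1\to\lambda_1$, so $\mu_1>0$ for large $L$.

Suppose $\mu_t,\tau_t>0$. Put $\omega=\mu_tz+\tau_t\tilde z$ and $\rho=\mu_t^2/(\mu_t^2+\tau_t^2)$. Given $\omega$, the vector $z$ is Gaussian with covariance $(1-\rho)I$, and
$$z-\mathbb E[z\mid\omega]=(1-\rho)(z-\mu_t\tilde z/\tau_t).$$
Consider
$$f_t(\omega,y)=\theta(\omega)\big(y-\mathbb E[\psi(z)\mid\omega]\big),\qquad|\theta(\omega)|=1.$$
Conditionally on $\omega$, apply Gaussian integration by parts and the Poincaré inequality to (8). They give
$$\mu_{t+1}=\mathbb E\langle\theta(\omega),\nabla\psi(z)\rangle,\qquad\tau_{t+1}^2\le\tfrac13(1-\rho)\,\mathbb E|\nabla\psi(z)|^2.$$
Assumption 3.1 gives $\mathbb E\sigma'(g)^2\le\frac14+0.63^2\le0.647$ and $\mathbb E\sigma(g)^2\le\frac12$.

For plain layers take $\theta=1$. Then $\mu_{t+1}=1/2$, so $\mu_{t+1}^2/\tau_{t+1}^2\ge1.15/(1-\rho)$.

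For gated layers take $\theta(\omega)=(\omega_2,\omega_1)/|\omega|$, and write $\psi(s,t)=st/2+\chi(s)t$. The second term has an even gradient and $\theta$ is odd, so it contributes nothing to $\mu_{t+1}$. The first term gives
$$\mu_{t+1}=\tfrac12\,\mathbb E\frac{\langle\omega,z\rangle}{|\omega|}=\sqrt{\pi\rho/8}.$$
Since $\mathbb E|\nabla\psi|^2\le1.147$,
$$\frac{\mu_{t+1}^2}{\tau_{t+1}^2}\ge\frac{3\pi}{8\cdot1.147}\cdot\frac\rho{1-\rho}\ge1.02\,\frac{\mu_t^2}{\tau_t^2}.$$

In both cases the ratio grows by a factor of at least $1.02$. The quantities (8) are continuous in $f_t\in L^2$. We may therefore replace $f_t$ by a bounded, Lipschitz, piecewise linear function and keep a factor $1.01$. Choose $T$ with $\tau_T/\mu_T\le\delta_0/4$.

**The iteration follows these parameters.** Let $\hat k=k(h)$. Write $U=\mathbf zh^\top+Z$ with $\mathbf z=Uh$. Then $Z$ is standard Gaussian on $h^\perp$ and independent of $\mathbf z$. Apply (T4) with $g_t(v,z)=f_t(\mu_tz+v,\psi(z))$. We have
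$$U(\mu_th+u^t)=\mu_t\mathbf z+Zu^t,\qquad U^\top g^t=\langle\mathbf z,g^t\rangle h+Z^\top g^t.$$
Use these identities, (8), the Lipschitz property and $\|U\|\le C\sqrt m$. By induction on $t$, both $\|x^t-\mu_th-u^t\|$ and $m^{-1/2}\|\omega^t-\mu_t\mathbf z-v^t\|$ tend to zero in probability.

Let $\mathcal A$ be the set of $U$ with $\|U\|\le C\sqrt m$ and $\|x^T/\mu_T-h\|\le\delta_0/2$. Its probability does not depend on $h$, by rotation invariance, and is at least $1/2$ for large $m$.

**The failure probability is exponentially small.** By Gaussian concentration, with probability at least $1-e^{-\delta_1^2m/2}$ there is $U_0\in\mathcal A$ with $\|U-U_0\|_F\le\delta_1\sqrt m$. Let $k_0$ be the key of $h$ under $U_0$. By (5), $\|k_0-k(h)\|_1\le C\delta_1m$, and so $\|k_0-\hat k\|_1\le C\delta_1m$.

Each $f_t$ is bounded and Lipschitz, so $|f_t(\omega,y)-f_t(\omega,y')|^2$ is at most a constant times $|y-y'|$. Induction in (7) now shows that the outputs on $(U,\hat k)$ and $(U_0,k_0)$ differ by at most $C_T\sqrt{\delta_1}$. Here $C_T$ depends on the chosen functions but not on $\delta_1$ or $m$. Take $\delta_1$ small. ∎

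### B.4 Local Refinement

Call $\vartheta_*$ a *solution* if it is some $h_i$ in the undefended case, or some $(h_i,h_i',\beta)$ or $(h_i',h_i,1/\beta)$ in the camouflaged case. Every solution satisfies $\Psi(\vartheta_*)\in\mathcal V_0$.

**Lemma B.8 (Convergence from a constant distance).** *There are constants $\delta_0,\Lambda_0$ such that the following holds with high probability, provided $\Lambda\ge\Lambda_0$ in the camouflaged case. Started within $\delta_0$ of any solution, iteration (4) comes within $\varepsilon$ of it in $O(\log\log(16/\varepsilon))$ steps.*

*Proof.* We show that for all solutions $\vartheta_*$, all $\|\vartheta-\vartheta_*\|\le1$ and all $\Delta$,
$$\|(D\Psi(\vartheta)-D\Psi(\vartheta_*))\Delta\|_1\le Cm\|\vartheta-\vartheta_*\|^{1/2}\|\Delta\|,\tag{9}$$
$$\mathrm{dist}_{\ell_1}(D\Psi(\vartheta_*)\Delta,\mathcal V_0)\ge cm\|\Delta\|.\tag{10}$$

These two bounds imply the lemma. Put $s=\|\vartheta-\vartheta_*\|$. By (9), the objective in (4) differs from
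$$\mathrm{dist}_{\ell_1}\big(D\Psi(\vartheta)(\vartheta+\Delta-\vartheta_*),\mathcal V_0\big)$$
by at most $Cms^{3/2}$. Its minimum is therefore at most $Cms^{3/2}$. By (9) and (10), the next iterate satisfies $(c-C\sqrt s)\|\vartheta^+-\vartheta_*\|\le Cs^{3/2}$, which gives the stated rate.

**Proof of (9).** Let $J$ be the Jacobian of $k$, let $h$ be a column of $\bar H$, and let $\|x-h\|\le1$. By (5), Cauchy–Schwarz and Lemma B.2,
$$\sum_j|\nabla\psi(w_jx)-\nabla\psi(w_jh)|^2\le Cm\|x-h\|.$$
Hence $\|(J(x)-J(h))v\|_1\le Cm\|x-h\|^{1/2}\|v\|$. Likewise $\|J(x)v\|_1\le Cm\|v\|$, so $\|k(x)-k(h)\|_1\le Cm\|x-h\|$. These three estimates give (9).

**Reduction of (10).** The extra coordinates of $\Psi$ control the components of $\Delta$ along $h_i$ and $h_i'$. It therefore suffices to show that
$$\|J(h_i)v+J(h_i')v'-\bar K\gamma\|_1\ge cm(\|v\|+\|v'\|+\|\gamma\|)\tag{11}$$
for all $v\perp h_i$, $v'\perp h_i'$ and $\gamma$. The increment of $b$ is controlled as well, because it is a bounded combination of the two entries of $\gamma$ belonging to $h_i$ and $h_i'$.

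**A population bound.** The vector in (11) has entries $\varphi(w_j)$, where $\varphi$ depends linearly on $(v,v',\gamma)$. Put $E=\|\varphi\|_{L^2}$. Differentiate (2) along the sphere and apply Bessel's inequality. This gives
$$\|v+v'-\bar H\gamma\|\le CE,$$
$$\|vh_i^\top+h_iv^\top+v'h_i'^\top+h_i'v'^\top-\bar H\,\mathrm{diag}(\gamma)\bar H^\top\|_F\le CE.$$
Extend $\bar H$ by an orthonormal basis of its orthogonal complement, and take coordinates in the resulting well-conditioned basis. List $h_i$ first and, if present, $h_i'$ second. The matrix bound shows that all other coordinates of $v,v',\gamma$ have total norm $O(E)$.

In the undefended case, $2v_1-\gamma_1$ and $v_1-\gamma_1$ are $O(E)$, and hence so are $v_1$ and $\gamma_1$.

In the camouflaged case, the following quantities are $O(E)$:
$$2v_1-\gamma_1,\quad2v_2'-\gamma_2,\quad v_2+v_1',\quad v_1+v_1'-\gamma_1,\quad v_2+v_2'-\gamma_2.$$
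Hence $v_1+v_2=O(E)$. Since $v\perp h_i$, also $v_1+\langle h_i,h_i'\rangle v_2=O(E)$. As $1-\langle h_i,h_i'\rangle\ge\kappa^{-2}$, we get $v_2=O(E)$, and then all six coordinates are $O(E)$.

In both cases $\|v\|+\|v'\|+\|\gamma\|\le CE$. By Lemma B.2 and (5),
$$\|\varphi\|_{L^4}\le|\mathbb E\varphi|+C(\|v\|+\|v'\|+\|\gamma\|)\le CE.$$
The Paley–Zygmund inequality gives $\mathbb P(|\varphi|\ge E/2)\ge c$.

**Passing to the sample.** Normalize to $E=1$, and let $\varphi$ range over a fixed linear space of dimension $D$. The sets $\{|\varphi|\ge1/2\}$ have VC dimension $O(D)$. If $D/m$ is below a small constant, the VC inequality therefore gives (11) on that space with probability $1-e^{-cm}$. In the camouflaged case $D\le2d+2N$, so (11) holds in full for $\Lambda\ge\Lambda_0$. In the undefended case, we obtain (11) for $v$ in the column space of $H$, where $D\le2N$.

**The remaining directions at ratio three.** In the undefended case, write $v=v_\parallel+v_\perp$ relative to the column space of $H$, and let $\mathbf r=J(h_i)v-K\gamma$. The analytic map $\nabla\psi$ vanishes only on a null set. So, with probability $1-e^{-cm}$, at least $0.9m$ rows have $|\nabla\psi(w_jh_i)|\ge c$.

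Condition on $UH$. On these rows, $\mathbf r_j/|\nabla\psi(w_jh_i)|$ is the $j$-th entry of a standard Gaussian matrix applied to $v_\perp$, plus a vector from a fixed space of dimension at most $2N$.

Delete any $\lfloor\eta m\rfloor$ of these rows, where $\eta\le0.05$, and project out that space. What remains is a standard Gaussian matrix with at least $0.8m$ rows and at most $m/3$ columns. Except with probability $e^{-m/200}$, its least singular value is at least
$$(\sqrt{0.8}-\sqrt{1/3}-0.1)\sqrt m\ge0.2\sqrt m.$$
For a small absolute constant $\eta$, a union bound covers all choices of deleted rows.

Now delete the rows with the largest $|\mathbf r_j|$. The others have $|\mathbf r_j|\le\|\mathbf r\|_1/\lfloor\eta m\rfloor$, so $\|v_\perp\|\le C\|\mathbf r\|_1/m$. It follows that $\|J(h_i)v_\parallel-K\gamma\|_1\le C\|\mathbf r\|_1$. The case already proved then bounds $v_\parallel$ and $\gamma$. This gives (11), and a union bound over $i$ completes the proof. ∎

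### B.5 Proof of Theorem 4.1

By Lemma B.3, $\hat S$ has rank $N$. So $K$ has full column rank, and $\mathcal V$ is its column space.

Take $\delta_0$ from Lemma B.8 and $\delta_1$ from Lemma B.7. Choose $\delta$ so that the error in Lemma B.6 is at most $\delta_1m$, and then choose $\ell$ by Lemma B.4. By a union bound, Lemma B.7 holds for all $N$ states at once. It holds for every nearby $\hat k$, so the dependence of $\hat k$ on $U$ is harmless.

Every output of Step 4 is thus within $\delta_0$ of some $h_i$, and every $i$ occurs. Step 5 reduces the errors to $\min(\varepsilon,1/(10\kappa))$. Distinct states are at least $1/\kappa$ apart, so duplicates can be discarded. There are polynomially many starting points, and each needs $O(\log\log(16/\varepsilon))$ linear programs. ∎

## Appendix C. Theoretical Guarantees against Subspace Camouflage

We take $\delta$ small, then $\ell$ large, and then $\Lambda\ge\max(\Lambda_0,\delta^{-2})$ large. We work on the events of Lemmas B.2–B.5 and B.8. In particular,
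$$\|\tilde H-Q\tilde P\|\le C\delta,\qquad|\langle h_i,h_i'\rangle|\le1-\kappa^{-2}.\tag{12}$$

**Lemma C.1 (Every pair is found).** *Step 3′ proposes a bounded number of triples for each $u\in\mathcal L$. For a suitable $C_1$ and every $i$, some accepted triple is within $C\delta$ of $(h_i,h_i',\beta)$.*

*Proof.* We have $\|M(u)\|_F\le C$. By Lemma B.4 and Weyl's inequality, $\dim\mathcal E\le C/\delta^2$. This proves the first claim.

Let $v=b_i/\|b_i\|$. By Cauchy–Schwarz and Lemma B.3,
$$v^\top\Sigma_iv\ge\frac{\langle v,p_i+\beta p_i'\rangle^2}{1+\beta}\ge c.$$
Since $\sigma_{\min}(B)\ge c$, there is a constant $c_1>0$ with
$$v^\top F(G_i)v=\Big\|\sum_l(v^\top\Sigma_lv)\,b_l\Big\|^2\ge c_1.$$

Let $Z=\tilde F(G)/g$ be the matrix from Lemma B.5, and take $\delta$ small enough that $\|Z-F(G_i)\|\le c_1/4$. Since $\|F(G_i)\|_F\le C$, at most $C$ singular values of $Z$ exceed $c_1/2$, and none exceeds $C$. But $v^\top Zv\ge3c_1/4$. So some left singular vector $u\in\mathcal L$ has $|\langle u,b_i\rangle|\ge c$.

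Let $h_i^*$ be the column of $\bar H(\bar H^\top\bar H)^{-1}$ dual to $h_i$. Then $\|h_i^*\|\le\kappa$ and $M(u)h_i^*=\langle u,b_i\rangle h_i$. This vector is within $3\delta\kappa$ of $\mathcal E$, so $h_i$ is within $C\delta$ of $\mathcal E$. The same argument applies to $h_i'$.

Step 3′ therefore proposes a triple within $C\delta$ of $(h_i,h_i',\beta)$. For this triple $B^\top p=e_i+O(\delta)$. By (12) and Lemma B.4, it is accepted. ∎

**Lemma C.2 (No false pair is accepted).** *Every accepted triple is within $C\sqrt\delta$ of a solution.*

*Proof.* Let $(x,x',b)$ be accepted. Put $\gamma=B^\top p$, $\bar\gamma=(\gamma,\beta\gamma)$ and $X=xx^\top+bx'x'^\top$. The tests, Lemmas B.3 and B.4, and (12) give
$$\|\bar H\,\mathrm{diag}(\bar\gamma)\bar H^\top-X\|\le C\delta,\qquad\|\bar H\bar\gamma-x-bx'\|\le C\delta.\tag{13}$$

The matrix $X$ has rank two, and both its nonzero eigenvalues are at least $c$. Since $\bar H$ is well conditioned, the min–max principle shows that two entries of $\bar\gamma$ are at least $c$ and all others are $O(\delta)$. By the form of $\bar\gamma$, the two large entries are $\gamma_i$ and $\beta\gamma_i$ for a single $i$. Hence
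$$X=\gamma_i(h_ih_i^\top+\beta h_i'h_i'^\top)+O(\delta).\tag{14}$$
It follows that $x$ and $x'$ lie within $C\delta$ of the plane spanned by $h_i,h_i'$. The second bound in (13) then shows that the other entries of $\bar\gamma$ have Euclidean norm $O(\delta)$. So
$$x+bx'=\gamma_i(h_i+\beta h_i')+O(\delta).\tag{15}$$
The error in (14) has rank at most four, so taking traces gives $1+b=\gamma_i(1+\beta)+O(\delta)$.

Consider the affine function
$$L(v)=\langle h_i+h_i',v\rangle-1-\langle h_i,h_i'\rangle,$$
which vanishes at $h_i$ and $h_i'$. Expanding $L^2$ and using (14), (15) and the trace identity gives
$$L(x)^2+bL(x')^2\le C\delta.$$
In the plane of $h_i,h_i'$, the line $L=0$ meets the unit circle only at these two points. By (12), the crossing angle and $\|\nabla L\|$ are bounded below. So each of $x,x'$ is within $C\sqrt\delta$ of $h_i$ or $h_i'$. They are near different points, because $\langle x,x'\rangle\le1-\kappa^{-2}/2$. Finally, (15) shows that $b$ is within $C\sqrt\delta$ of $\beta$ or $1/\beta$, according to the order. ∎

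**Proof of Theorem 5.1.** Choose $\delta$ so that the errors in Lemmas C.1 and C.2 are below the radius $\delta_0$ of Lemma B.8. By Lemma C.2, Step 5′ converges to a solution from every accepted triple. By Lemma C.1, every index $i$ is reached. There are polynomially many triples, and duplicates are discarded as in Appendix B.5. ∎
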